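# Minimax rates for multistage plug-in bandwidth selection with unconstrained pilot matrices

Claude

*Autonomous unpublished manuscript*

**Abstract** Plug-in selectors choose the bandwidth matrix of a kernel density estimator from a few pilot estimates, computed in successive stages. Unconstrained pilot matrices outperform scalar ones in simulations, but their published convergence rates show no advantage. We prove that they can improve the rate of the density estimator itself, and we determine the gain from each stage. We consider all selectors based on polylogarithmically many normal-kernel estimates of integrated density derivatives, finely rounded, with pilot eigenvalues in a wide fixed range. The target densities are bounded and rougher along one unknown direction, with Sobolev smoothness at least $1/2$ in the other directions. In this setting we find the minimax $L_2$ risk of $\ell$-stage selectors up to logarithmic factors. In dimension $d\ge2$ it is governed by the effective dimension $d/\{2-(2/(d+1))^\ell\}$. With scalar or diagonal pilots, even after pre-sphering, no number of stages improves on the first. For twice differentiable bivariate densities with anisotropy $\kappa$, the oracle rate requires about $\kappa^7$ observations with constrained pilots, and about $\kappa^{17/5}$ with two unconstrained stages.

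**Keywords** Anisotropic smoothness · Kernel density estimation · Minimax risk · Number of stages · Plug-in method · Unconstrained pilot bandwidths

**Mathematics Subject Classification** 62G07 · 62C20

## 1 Introduction

A multivariate density can vary much faster in some directions than in others, and a good kernel estimator has to find these directions from the data. Given a random sample $X_1,\dots,X_n$ from a density $f$ on $\mathbb R^d$, the estimator is

$$\hat f_{\mathbf H}(x)=n^{-1}\sum_{i=1}^nK_{\mathbf H}(x-X_i),\qquad K_{\mathbf H}(x)=|\mathbf H|^{-1/2}K(\mathbf H^{-1/2}x).$$

The positive definite bandwidth matrix $\mathbf H$ sets both the amount and the orientation of the smoothing. We write $\mathrm{ISE}(\mathbf H)=\|\hat f_{\mathbf H}-f\|_2^2$ and judge a data-based selector $\hat{\mathbf H}$ by its risk $\mathbb E\,\mathrm{ISE}(\hat{\mathbf H})$.

Plug-in selectors compute $\hat{\mathbf H}$ from kernel estimates of integrated density derivatives. Each estimate needs a pilot bandwidth, which is supplied by the previous stage (Sheather and Jones 1991). The multivariate selectors of Wand and Jones (1994) and Duong and Hazelton (2003) use scalar pilots. Chacón and Duong (2010) introduced unconstrained pilot matrices and reported large gains for multimodal densities whose structure survives pre-sphering. However, their relative rate of convergence, $n^{-2/(d+6)}$, equals that of Duong and Hazelton. The same rate appears in Chacón and Duong (2011, 2013). Their choice of two stages comes from univariate practice, for which see Park and Marron (1992) and Chacón and Tenreiro (2013).

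Two questions remain. Can unconstrained pilots achieve something that no use of constrained pilots can? And how much is gained from one more stage?

We answer both by treating the whole family of multistage selectors as a minimax problem. A selector may process its pilot estimates in any way. It is restricted to polylogarithmically many normal-kernel estimates, with pilot eigenvalues in a wide fixed range, and it reads them with finite precision. Suppose that $f$ is bounded and has $s$ derivatives in one unknown direction and $\beta\ge\max(s,1/2)$ derivatives in the others, and that the final kernel has order at least $\beta$. We show that the best worst-case risk with $\ell$ stages is, up to logarithmic factors,

$$n^{-2s/\{2s+\max(d_*,d_\ell)\}},\qquad d_*=1+\frac{(d-1)s}{\beta},\qquad d_\ell=\frac{d}{2-\{2/(d+1)\}^{\ell}}.\tag{1}$$

Here $d_*$ is the effective dimension for an oracle that knows the direction. The numbers $d_\ell$ decrease from $d_1=(d+1)/2$ to $d/2$. Constrained pilots stay at $d_1$ however many stages are used. So when $\beta>2s$, two stages with unconstrained pilots beat every constrained scheme by a power of $n$.

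Our bounds also allow an anisotropy that grows with $n$. This gives the same separation in the classical setting of a normal kernel and twice differentiable densities. In the plane, we show further that the order of $\log\log n$ stages is necessary and sufficient to come within logarithmic factors of the best asymptotic mean integrated squared error (AMISE). That statement is uniform over densities with a given bound, and the comparison is with bandwidths not exceeding the identity matrix.

In Sect. 2 we define the selectors and the target densities. Section 3 reviews earlier work and states the lower bounds. Section 4 gives a selector that attains them, and a second selector for arbitrary anisotropy. The consequences are drawn in Sect. 5, which is followed by concluding remarks. The proofs are in the Appendix.

## 2 Plug-in bandwidth selectors

### 2.1 Pilot estimates

Let $\phi$ be the standard normal density and let $\tilde g(t)=\int e^{it^\top x}g(x)\,dx$. We write $v(\mathbf G)=|\mathbf G|^{-1/2}$, and $\mathbf P_u=\mathbf I-uu^\top$ for a unit vector $u$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\preceq$ the positive semidefinite order. Put

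$$\mu(dt)=(2\pi)^{-d}|\tilde f(t)|^2\,dt.$$

For an even function $w$, let

$$U(w)=\frac1{n(n-1)}\sum_{i\ne j}w(X_i-X_j).$$

Then $\mathbb EU(w)=\int\tilde w\,d\mu$ and $\|w*f\|_2^2=\int\tilde w^2\,d\mu$.

A *pilot estimate* is a statistic $U(w)$ with $w=(q(\mathsf D)\phi)_{\mathbf G}$. Here $\mathsf D$ is the gradient operator, $q$ is a nonzero even polynomial and $\mathbf G$ is the pilot matrix. Every linear function of the usual estimator

$$\hat{\boldsymbol\psi}_r(\mathbf G)=n^{-2}\sum_{i,j}\mathsf D^{\otimes r}\phi_{\mathbf G}(X_i-X_j),\qquad r\text{ even},$$

is a known affine function of a pilot estimate.

### 2.2 Target densities

We use the following hypotheses.

**(K)** $d\ge2$ and $\tilde K(t)=\exp(-\|t\|^p/2)$ for an even integer $p\ge2$.

**(D)** $\|f\|_\infty\le L$, and $\int\|\mathbf P_ut\|^{2\beta}d\mu\le L$ for some unit vector $u$, where $1/2\le\beta\le p$.

**(S)** $\int\|t\|^{2s}d\mu\le L\kappa^{2s}$, where $0<s\le\beta$ and $1\le\kappa\le n$.

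The kernel in (K) has order $p$, and it is the normal kernel when $p=2$. Its integrated squared bias $\mathrm{ISB}(\mathbf H)$ is at most

$$B(\mathbf H)=\int\min(1,t^\top\mathbf Ht)^p\,d\mu.$$

Let $\mathcal D_\kappa$ be the class of densities satisfying (D) and (S). They may be rougher along $u$ in two ways: by having fewer derivatives, or by having features that are $\kappa$ times narrower. With $d_*$ and $d_\ell$ as in (1), define

$$\varepsilon_*=(\kappa/n)^{2s/(2s+d_*)},\qquad \varepsilon_\ell=\max\Big\{\varepsilon_*,\ \min(1,\kappa^{d_\ell}/n)^{2s/(2s+d_\ell)}\Big\}.$$

We call $\varepsilon_*$ the oracle rate. It is attained by

$$\mathbf H_*=\kappa^{-2}\varepsilon_*^{1/s}uu^\top+\varepsilon_*^{1/\beta}\mathbf P_u,\tag{2}$$

because $v(\mathbf H_*)=n\varepsilon_*$ and $B(\mathbf H_*)=O(\varepsilon_*)$. No estimator has a better worst-case rate (Lemma 1).

### 2.3 Multistage selectors

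Fix a constant $A\ge2p$. To *round with mesh $h$* means to move a number to the nearest point of a grid with spacing $h$ and an independent, uniformly distributed origin.

**Definition** An $(\ell,Q)$-*selector* is a measurable rule of the following form.

1. At stage 0 it receives the sample moments of orders one and two, rounded with mesh $n^{-1/2}/Q$.
2. At each stage $k=1,\dots,\ell$ it requests pilot estimates $U(w)$, chosen in the light of the earlier stages. It receives each of them rounded with mesh $\|w\|_2/(nQ)$. The polynomials have degree at most $A$, the pilot matrices have eigenvalues in $[n^{-A},A]$, and there are at most $Q$ requests in total.
3. It returns any positive definite matrix $\hat{\mathbf H}$ computed from the numbers received.

The selector has *constrained pilots* if they all have the form $\sum_{i=1}^d\lambda_i\alpha_i\alpha_i^\top$ with $\lambda_i>0$, where the unit vectors $\alpha_i$ are fixed after stage 0.

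Constrained pilots include scalar and diagonal ones, for raw, pre-scaled or pre-sphered data. The final bandwidth is always unconstrained, and $\hat f_{\hat{\mathbf H}}$ uses the full, unrounded sample.

Rounding prevents a rule from decoding the sample from the remote digits of a few numbers. For fixed $f$ and small pilots, the standard error of $U(w)$ is at least of order $\|w\|_2/n$. The mesh is $Q$ times smaller than this. Our upper bounds hold with or without rounding.

Throughout, the positive constants $c$, $C$ and $n_0$ depend only on $d,p,s,\beta,L$ and $A$. In particular, they do not depend on $\ell$, $Q$ or $\kappa$.

## 3 The limits of pilot estimation

### 3.1 The existing proposals

Apart from rounding and the range imposed on the pilots, the selectors of Wand and Jones (1994) and Duong and Hazelton (2003), with normal kernels, are constrained selectors in our sense. With the same proviso, the recommended selector of Chacón and Duong (2010) is an unconstrained two-stage selector. The theory in those papers concerns the relative error of the bandwidth at a fixed, very smooth density. It does not distinguish the rates of the resulting density estimators.

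Another line of work compares all the members of a large family of bandwidths. Stone (1984) and Goldenshluger and Lepski (2011) treat diagonal matrices. Varet et al. (2023) prove an oracle inequality for arbitrary finite families of full matrices. Lepski and Rebelles (2020) adapt to an unknown rotation of a bivariate product density by comparing a net of rotations. Such searches are not limited to a few functionals, and these results do not say what a plug-in method can achieve. We know of no earlier lower bound on the risk in terms of the number of stages or the parameterization of the pilots.

Several of our ingredients come from elsewhere. The accuracy of quadratic functional estimates is classical (Bickel and Ritov 1988). Alternately estimating a direction and stretching a window is the structural adaptation idea of Hristache et al. (2001) for single-index regression. Our definition is related to statistical queries (Kearns 1998; Feldman and Ghazi 2017), for which hidden directions are a standard source of hard cases (Diakonikolas et al. 2017). In that model an adversary chooses the errors, whereas our lower bounds concern the actual sample. The stability of random rounding is exploited by Impagliazzo et al. (2022). Exponents of a form similar to $d_\ell$ occur for batched bandits (Perchet et al. 2016).

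### 3.2 Constrained and unconstrained pilot matrices

**Theorem 1** *Assume* (K), *and let $n\ge n_0$ and $\ell,Q\ge1$.*

(i) *Every $(\ell,Q)$-selector satisfies*

$$\sup_{f\in\mathcal D_\kappa}\mathbb E\,\mathrm{ISE}(\hat{\mathbf H})\ge c\,(Q\log^2n)^{-2d-4}\,\varepsilon_\ell.$$

(ii) *If its pilots are constrained, the same bound holds with $\varepsilon_1$ in place of $\varepsilon_\ell$, whatever the value of $\ell$.*

The densities in the proof are infinitely differentiable and carry a pattern of fine parallel ridges. Their covariance matrices are multiples of the identity up to a negligible error, so pre-sphering does not reveal the ridges.

The exponent has a simple explanation. A pilot $\mathbf G$ observes $\mu$ through an ellipsoidal window with volume of order $V=v(\mathbf G)$, and the noise level is $V^{1/2}/n$. A feature of mass $M/n$ can therefore be located to within a fraction $V^{1/2}/M$ of the window. An unconstrained pilot can then narrow the window by this factor in $d-1$ directions, which reduces the noise at the next stage. A constrained pilot cannot do so. The final window must have volume at most $M$, since its variance would otherwise exceed the mass of the feature.

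These requirements are met by

$$V_k=M^{2-b^{k-\ell}},\qquad k=0,\dots,\ell,\tag{3}$$

with $b=(d+1)/2$. Indeed, for any $b>1$ and $M\ge1$,

$$V_k=V_{k-1}\big(V_{k-1}^{1/2}/M\big)^{2(b-1)},\qquad M=V_\ell\le V_k\le M^2.\tag{4}$$

If the first window is a ball of radius $T$, then $V_0=T^d$, which gives $M=T^{d_\ell}$.

## 4 New multistage plug-in bandwidth selectors

### 4.1 The method

Let $\hat{\mathbf S}(\mathbf G)$ be the symmetric matrix with entries $U((\partial_i\partial_j\Delta^{p-1}\phi)_{\mathbf G})$, where $\Delta$ is the Laplacian. For $p=2$ it is computed from $\hat{\boldsymbol\psi}_4(\mathbf G)$. Its mean is

$$\mathbf S(\mathbf G)=\int zz^\top\|z\|^{2p-2}e^{-\|z\|^2/2}\,\mu(dt),\qquad z=\mathbf G^{1/2}t.$$

Put $\Lambda=\log^5n$ and

$$\eta(R)=\max\big\{R^{d_\ell}/n,\ (R/n)^{2\beta/(2\beta+d-1)}\big\}.$$

The selector $\hat{\mathbf H}_\ell$ is defined as follows.

1. Compute $\hat{\mathbf S}(R^{-2}\mathbf I)$ for $R=1,2,4,\dots$ up to $n^{1/d_\ell}$. Let $\hat R$ be the largest such $R\ge2$ with $\operatorname{tr}\hat{\mathbf S}(4R^{-2}\mathbf I)\ge\Lambda\eta(R)$. If there is none, put $\hat R=1$ and return $\mathbf I$.
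2. Define $V_k$ by (3) with $M=n\eta(\hat R)$ and $b=(d+1)/2$. Put $W_k=(V_k/\hat R)^{1/(d-1)}$, $r_k=\min(\hat R,W_k)$ and $\mathbf G_0=\hat R^{-2}\mathbf I$.
3. For $k=1,\dots,\ell$:

   (a) Take a leading eigenvector of $\hat{\mathbf S}(\mathbf G_{k-1})$, multiply it by $\mathbf G_{k-1}^{-1/2}$ and normalize it, to obtain a unit vector $\hat u_k$.

   (b) Put $\mathbf G_k=\hat R^{-2}\hat u_k\hat u_k^\top+r_k^{-2}\mathbf P_{\hat u_k}$.
4. Return $\hat{\mathbf H}_\ell=\mathbf G_\ell$.

The matrix $\hat{\mathbf S}(\mathbf G_0)$ is available from step 1, so there are $\ell$ stages. The first uses scalar pilots, and each later one uses a single unconstrained pilot. At most $d^2(\log_2n+\ell)$ estimates are needed. The method depends on $\beta$, but not on $u$, $s$, $\kappa$ or $L$.

### 4.2 Asymptotics

**Theorem 2** *Assume* (K) *and* (D). *For $n\ge n_0$ and every $\ell\ge1$,*

$$\mathbb E\,\mathrm{ISE}(\hat{\mathbf H}_\ell)\le C\inf_{T\ge1}\big\{B(T^{-2}\mathbf I)+\eta(T)\log^5n\big\}.$$

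*In particular, $\sup_{f\in\mathcal D_\kappa}\mathbb E\,\mathrm{ISE}(\hat{\mathbf H}_\ell)\le C\varepsilon_\ell\log^5n$.*

The pilots of $\hat{\mathbf H}_1$ are scalar, so both parts of Theorem 1 are sharp.

**Corollary 1** *Assume* (K), *and let $n\ge n_0$, $Q=\lceil\log^3n\rceil$ and $1\le\ell\le\log n$. Up to fixed powers of $\log n$, the minimax risk over $\mathcal D_\kappa$ is $\varepsilon_\ell$ for $(\ell,Q)$-selectors, and $\varepsilon_1$ for those with constrained pilots.*

### 4.3 Arbitrary anisotropy

Unconstrained stages remain effective when there is no single distinguished direction. Let $K=\phi$, so that

$$\mathrm{AMISE}(\mathbf H)=(4\pi)^{-d/2}\frac{v(\mathbf H)}n+\frac14\int(t^\top\mathbf Ht)^2d\mu.$$

The statistics $U((\partial_i\partial_j\partial_k\partial_l\phi)_{\mathbf G})$ combine linearly into an unbiased estimate $\hat\Phi_{\mathbf G}(\mathbf H)$ of

$$\Phi_{\mathbf G}(\mathbf H)=\int(t^\top\mathbf Ht)^2e^{-t^\top\mathbf Gt/2}\,d\mu.$$

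This is the usual plug-in term $(\operatorname{vec}^\top\mathbf H)^{\otimes2}\hat{\boldsymbol\psi}_4(\mathbf G)$, with the diagonal terms left out. Put $\delta_\ell=d/\{2-(8/9)^\ell\}$ and define $\check{\mathbf H}_\ell$ as follows.

1. For each $M=1,2,4,\dots$ up to $n$, define $V_k$ by (3) with $b=9/8$. Put $\chi_k=(M/V_{k-1}^{1/2})^{1/2}$ and $\mathbf G_0=M^{-2/\delta_\ell}\mathbf I$.
2. For $k=1,\dots,\ell$, and for all $M$ in parallel, let $\mathbf G_k$ minimize $\hat\Phi_{\mathbf G_{k-1}}(\mathbf H)$ subject to

$$\mathbf H\preceq\mathbf I,\qquad\mathbf H\preceq2^d\chi_k\mathbf G_{k-1},\qquad v(\mathbf H)\le V_k.\tag{5}$$

3. Among the resulting matrices $\mathbf G_\ell$, return one that minimizes the cross validation criterion $(4\pi)^{-d/2}v(\mathbf H)/n+U(\phi_{2\mathbf H})-2U(\phi_{\mathbf H})$.

This selector uses $\ell+1$ stages and $O(\ell\log n)$ estimates. It needs no information about $f$.

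**Theorem 3** *Let $K=\phi$ and $\|f\|_\infty\le L$. For $n\ge n_0$ and every $\ell\ge1$,*

$$\mathbb E\,\mathrm{ISE}(\check{\mathbf H}_\ell)\le C\,7^\ell\log^4n\;\min\Big[1,\ \inf_{\mathbf H\preceq\mathbf I}\big\{\mathrm{AMISE}(\mathbf H)+n^{-1}\lambda_{\min}(\mathbf H)^{-\delta_\ell/2}\big\}\Big].$$

Like $d_\ell$, the exponent $\delta_\ell$ converges geometrically to $d/2$. We do not claim that it is the best possible.

## 5 Comparison of the selectors

In this section $Q=\lceil\log^3n\rceil$, and rates are understood up to logarithmic factors.

### 5.1 The bivariate case

Take $d=2$ and $\kappa=1$. By Corollary 1, $\ell$ stages reach the oracle rate if and only if

$$(3/2)^\ell\ge\frac{s+\beta}{2s}.$$

So constrained pilots suffice exactly when $\beta\le2s$, and two unconstrained stages exactly when $\beta\le7s/2$. No fixed number of stages suffices for all $s$ and $\beta$.

For example, take the normal kernel with $s=1/2$ and $\beta=2$. The best rate is $n^{-2/5}$ with constrained pilots and $n^{-7/16}$ with two unconstrained stages. Three stages give the oracle rate $n^{-4/9}$.

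We can also dispense with smoothness classes. For $K=\phi$ and $d=2$, define the worst-case inefficiency

$$\mathcal I_\ell=\inf_{\hat{\mathbf H}}\ \sup_{\|f\|_\infty\le L}\ \frac{\mathbb E\,\mathrm{ISE}(\hat{\mathbf H})}{\inf_{\mathbf H\preceq\mathbf I}\mathrm{AMISE}(\mathbf H)},$$

where the outer infimum is over $(\ell,Q)$-selectors.

**Corollary 2** *For $n\ge n_0$ and $2\le\ell\le\log n$,*

$$(\log n)^{-C}\,n^{(2/3)^\ell/3}\le\mathcal I_\ell\le C\,7^\ell(\log n)^4\,n^{(8/9)^{\ell-1}}.$$

*Hence the order of $\log\log n$ stages is necessary and sufficient for a polylogarithmic inefficiency. With constrained pilots the inefficiency is at least $n^{2/9}(\log n)^{-C}$, for any number of stages.*

### 5.2 The multivariate case

For $\kappa=1$, a fixed number of stages can reach the oracle rate if and only if $d_*>d/2$. Otherwise every additional stage strictly improves the exponent.

Now consider the classical setting $s=\beta=p=2$, where $\varepsilon_*=(\kappa/n)^{4/(d+4)}$. Let $n=\kappa^\gamma$ with $\gamma>1$ fixed. Comparing the two terms of $\varepsilon_\ell$ shows that $\ell$ stages reach the oracle rate if and only if

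$$\gamma\ge\gamma_\ell=\frac{(d+3)d_\ell-4}{d-d_\ell}.$$

For constrained pilots the threshold is $\gamma_1=d+5$. Table 1 gives some values. The largest reduction comes at the second stage, which is the first to use an unconstrained pilot.

**Table 1** Exponent $\gamma$ of the sample size $\kappa^\gamma$ needed for the oracle rate

| $d$ | Constrained, any $\ell$ | Unconstrained, $\ell=2$ | Unconstrained, $\ell=3$ | Limit as $\ell\to\infty$ |
|---|---|---|---|---|
| 2 | 7 | 17/5 | 43/19 | 1 |
| 3 | 8 | 44/9 | 4 | 10/3 |
| 4 | 9 | 43/7 | 211/39 | 5 |

## 6 Concluding remarks

For strongly anisotropic densities, the parameterization of the pilots and the number of stages determine the worst-case rate of a plug-in estimator. Each choice matters only together with the other. A single stage gains nothing from unconstrained pilots, and constrained pilots gain nothing from further stages. This gives a theoretical basis for the combination proposed by Chacón and Duong (2010). It does not show that their particular selector attains the optimal rates.

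The results have limits. They are worst-case statements, up to logarithmic factors, and the hardest densities change with $n$. The lower bounds apply to the selectors of Sect. 2.3, and they are not bounds on computing time. The thresholds in our methods were chosen for the proofs, and we have not studied them numerically. The exact exponents remain open for several rough directions and for $\beta<1/2$.

## Appendix: Proofs

### Proof of Theorem 1

We begin with the classical bound, keeping track of $\kappa$.

**Lemma 1** *Every estimator has maximal risk at least $c\varepsilon_*$ over $\mathcal D_\kappa$.*

*Proof* Put $T_1=\kappa\varepsilon_*^{-1/(2s)}$ and $T_2=\dots=T_d=\varepsilon_*^{-1/(2\beta)}$. Then $1\le T_i\le T_1$ and $\prod T_i=n\varepsilon_*$. Let $u$ be the first coordinate vector. Take a smooth density that is a positive constant on $[0,1]^d$ and satisfies (D) and (S) with $L/4$ and $\kappa=1$. Such a density is obtained by dilation.

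Divide the unit cube into $\prod\lceil T_i\rceil$ equal boxes, with $\lceil T_i\rceil$ along the $i$th axis. In each box add, with an arbitrary sign, a rescaled copy of a fixed smooth bump with zero integral and height $c_0\varepsilon_*^{1/2}$. The sum $h$ of the bumps satisfies

$$\int|t_i|^{2r}|\tilde h(t)|^2dt\le Cc_0^2\varepsilon_*T_i^{2r}.$$

For $r=0$ and $r=p$ this holds because the supports are disjoint, and Hölder's inequality gives it for $0<r<p$. So for small $c_0$ all these densities belong to $\mathcal D_\kappa$.

Changing one sign changes the density by at least $c/n$ in squared $L_2$ distance, and by at most $Cc_0^2/n$ in squared Hellinger distance. Assouad's lemma (Tsybakov 2009, Sect. 2.7) gives the result. □

We now construct the densities that give the other term of $\varepsilon_\ell$. For part (ii), all the following quantities are defined with $\ell=1$. Since $\mathcal D_\kappa$ increases with $\kappa$, we may assume that $\kappa^{d_\ell}\le n$. Put

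$$\varepsilon=(\kappa^{d_\ell}/n)^{2s/(2s+d_\ell)},\qquad T=\kappa\varepsilon^{-1/(2s)},\qquad M=n\varepsilon=T^{d_\ell},$$

$$\Gamma=Q\log^2n,\qquad a=\varepsilon^{1/2}\Gamma^{-d-2}.$$

We must show that the maximal risk is at least $ca^2$. By Lemma 1 we may assume that $na^2\ge\log n$, and hence that $Q\le n$. Note that $n^{1/(d+2s)}\le T\le n$ and $a\le\Gamma^{-4}$. We call a quantity *negligible* if it is uniformly $O(n^{-j})$ for every $j$.

Let $f_0$ be the convolution of $\phi$ with the uniform density on the centered ball of radius $\log n$. For $y\in[0,1]^{d-1}$, put

$$\tau=\tau(y)=T(1,y^\top)^\top,\qquad g_y(x)=\phi(x)\sin(\tau^\top x),\qquad f_y=f_0+ag_y.$$

Then

$$2i\tilde g_y(t)=e^{-\|t+\tau\|^2/2}-e^{-\|t-\tau\|^2/2}.\tag{6}$$

Restricting the convolution to the unit ball gives $f_0\ge c(\log n)^{-d}\phi\ge a\phi$, so $f_y$ is a density. Both $\|f_0\|_\infty$ and $\int(1+\|t\|^{2p})|\tilde f_0|^2$ tend to zero. Also $a^2(T/\kappa)^{2s}=\Gamma^{-2d-4}\to0$. By (6), therefore, $f_y\in\mathcal D_\kappa$ for large $n$, with $u=\tau/\|\tau\|$.

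Give $y$ the uniform distribution and generate the sample as follows. Place each index in a set $J$ independently with probability $a$. Draw $X_j$ from $(f_0-a\phi)/(1-a)$ if $j\notin J$, and from $\phi+g_y$ if $j\in J$. The collection $\mathcal Y=(J,(X_j)_{j\notin J})$ is independent of $y$. The counting measure of the sample is $\nu_0+|J|g_y+\xi$, where

$$\nu_0=\sum_{j\notin J}\delta_{X_j}+|J|\phi,\qquad\xi=\sum_{j\in J}(\delta_{X_j}-\phi-g_y).$$

Let $\mathcal E$ be the event, determined by $\mathcal Y$, that

$$|J|\le2na\qquad\text{and}\qquad\sup_{\|t\|\le n^A}|\tilde\nu_0(t)-n\tilde f_0(t)|\le n^{1/2}\log n.$$

Then $\mathbb P(\mathcal E)\to1$. The first condition holds with high probability because $na\ge\log n$. For the second, $\tilde\nu_0(t)$ is a sum of $n$ independent terms with modulus at most one and mean $\tilde f_0(t)$. We apply Hoeffding's inequality on a net of polynomial size, using that $\max_j\|X_j\|\le n$ with high probability.

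The mesh scales with $w$, so we may normalize every request by $\|q(\mathsf D)\phi\|_2=1$. Then $\|w\|_2^2=v:=v(\mathbf G)\ge c$. Equivalence of norms on polynomials of degree at most $A$ gives

$$|w|\le C\phi_{2\mathbf G},\qquad\tilde w(t)=m(\mathbf G^{1/2}t),\qquad|m(z)|+\|\mathsf Dm(z)\|\le Ce^{-\|z\|^2/4}.\tag{7}$$

Write $\langle\nu,\nu'\rangle=\iint w(x-x')\,\nu(dx)\,\nu'(dx')$ and $\iota=\int|\tilde w\tilde g_y|$. Note that $\iota\le C$.

**Lemma 2** *For each request $w$,*

$$n(n-1)U(w)=U_0(w)+|J|^2\langle g_y,g_y\rangle+Z,$$

*where $U_0(w)$ depends only on $w$ and $\mathcal Y$. On $\mathcal E$,*

$$\mathbb E(|Z|\mid\mathcal Y,y)\le Cn\log n\,\big\{(av)^{1/2}+(na^2)^{1/2}\iota\big\}.$$

*Proof* Take $U_0(w)=\langle\nu_0,\nu_0\rangle-(n-|J|)w(0)$. Then

$$Z=2\langle\nu_0,\xi\rangle+\big\{\langle\xi,\xi\rangle-|J|w(0)\big\}+2|J|\langle g_y,\nu_0+\xi\rangle.$$

Given $\mathcal Y$ and $y$, the points $X_j$, $j\in J$, are independent with density at most $2\phi$. Frequencies with $\|t\|>n^A$ contribute negligibly below, by (7) and $\mathbf G\succeq n^{-A}\mathbf I$.

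The first term is twice a centered sum of the values $(w*\nu_0)(X_j)$, $j\in J$. Write

$$w*\nu_0=n\,w*f_0+w*(\nu_0-nf_0).$$

By (7) and $\mathbf G\preceq A\mathbf I$, the function $w*f_0$ is bounded, and it differs negligibly from a constant on $\|x\|\le\frac12\log n$. The mass of $\phi$ outside this ball is negligible, so $n\,w*f_0$ contributes a negligible variance. By Plancherel's theorem, on $\mathcal E$ the other part has squared $L_2$ norm at most $Cnv\log^2n$. So the first term has standard deviation at most $Cn(av)^{1/2}\log n$.

In the second term, each diagonal summand of $\langle\xi,\xi\rangle$ differs from $w(0)$ by at most $C$. The off-diagonal part is a degenerate U-statistic with second moment at most $C|J|^2v$. This term therefore contributes at most $Cnav^{1/2}$.

For the third term, $\langle g_y,f_0\rangle=0$, because $g_y$ is odd and $w*f_0$ is even. On $\mathcal E$ we have $|\langle g_y,\nu_0-nf_0\rangle|\le C\iota n^{1/2}\log n$, up to a negligible term. Finally, $\|w*g_y\|_\infty\le\iota$, so $\langle g_y,\xi\rangle$ has standard deviation at most $\iota|J|^{1/2}$. Adding these bounds proves the lemma. □

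Define $V_k$ by (3) with $b=(d+1)/2$, so that $V_0=T^d$. Let $\theta_k$ be the largest power of two not exceeding $(V_k/T^d)^{1/(d-1)}$. Let $I_k$ be the dyadic cube of side $\theta_k$ that contains $y$. By (4),

$$cV_k\le T^d\theta_k^{d-1}\le V_k,\qquad\theta_k/\theta_{k-1}\le2V_{k-1}^{1/2}/M.\tag{8}$$

The next lemma says that the selector learns essentially nothing about $y$ beyond $I_\ell$.

**Lemma 3** *There is a matrix $\mathbf H^0$, depending only on $\mathcal Y$, the grid origins and $I_\ell$, such that $\mathbb P(\hat{\mathbf H}\ne\mathbf H^0)\to0$, uniformly over selectors. For constrained pilots, with the construction for $\ell=1$, this holds for any number of stages.*

*Proof* We use an elementary fact. If $h$ is affine on a cube and $y$ is uniform on that cube, then

$$\mathbb P(|h(y)|\le x)\le4dx/\max|h|.\tag{9}$$

To see this, suppose that $x<\frac12\max|h|$ and that the event is not empty. Then $h$ varies by at least $\max|h|/(2d)$ along one coordinate, and we integrate over that coordinate.

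Call a request at stage $k$ *wide* if $\|\mathbf G^{1/2}\tau(y')\|\le\Gamma$ for all $y'\in I_{k-1}$, and *narrow* otherwise. Run the selector a second time, with the same grid origins, on the following substitute values.

- A sample moment is replaced by the corresponding moment of $\nu_0/n$.
- For a narrow request, $n(n-1)U(w)$ is replaced by $U_0(w)$.
- For a wide request, it is replaced by $U_0(w)+|J|^2\langle g_{y_k},g_{y_k}\rangle$, where $y_k$ is the center of $I_k$.

Let $\mathbf H^0$ be the output. The stage $k$ requests of this run depend only on $\mathcal Y$, the earlier origins and $I_{k-1}$. Given these, $y$ is uniform on $I_{k-1}$. The requests do not involve the points $X_j$, $j\in J$, so Lemma 2 applies to them.

The two runs agree unless, at some point of the second run, the true and substitute values round differently. Two numbers that are independent of the grid origin round differently with probability at most their distance divided by the mesh. We bound these probabilities on $\mathcal E$.

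*Stage 0.* The moments of $g_y$ are negligible, and those of $\xi/n$ have standard deviation at most $C(a/n)^{1/2}$. So the probability of a disagreement is at most $CQa^{1/2}\to0$.

*Narrow requests.* For some unit vector $\omega$, the affine function $\omega^\top\mathbf G^{1/2}\tau(\cdot)$ exceeds $\Gamma$ somewhere on $I_{k-1}$. By (9), outside an event of probability at most $4dQ\log n/\Gamma\to0$, all narrow requests satisfy

$$\|\mathbf G^{1/2}\tau(y)\|\ge\log n.\tag{10}$$

Under (10), both $\iota$ and $\langle g_y,g_y\rangle$ are negligible, by (6), (7) and $\mathbf G\preceq A\mathbf I$. On the scale of Lemma 2 the mesh is $(n-1)v^{1/2}/Q$. So each such request causes a disagreement with probability at most $CQa^{1/2}\log n\le CQ\Gamma^{-2}\log n$.

*Wide requests.* The ellipsoid $\{t^\top\mathbf Gt\le\Gamma^2\}$ contains the cone with vertex $0$ and base $\tau(I_{k-1})$. Comparing volumes and using (8) gives

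$$v\ge cV_{k-1}\Gamma^{-d},\qquad\text{so that}\qquad(na^2/v)^{1/2}\le C\Gamma^{-2}.$$

The vector $(y-y_k)\theta_{k-1}/\theta_k$ is a difference of two points of $I_{k-1}$. Therefore

$$\|\mathbf G^{1/2}\{\tau(y)-\tau(y_k)\}\|\le2\Gamma\theta_k/\theta_{k-1}.$$

By (6), $\langle g_y,g_y\rangle$ differs negligibly from $\frac12(2\pi)^{-d}\int\tilde w(\tau+t)e^{-\|t\|^2}dt$. So (7) and (8) give

$$\frac{|J|^2\,|\langle g_y,g_y\rangle-\langle g_{y_k},g_{y_k}\rangle|}{nv^{1/2}}\le\frac{Cna^2\,\Gamma V_{k-1}^{1/2}}{Mv^{1/2}}\le C\Gamma^{-2}.$$

With Lemma 2, the probability of a disagreement is again at most $CQ\Gamma^{-2}\log n$.

Summing over at most $Q$ requests gives $C\log^{-3}n\to0$. This proves the first claim.

For constrained pilots, classify the requests of every stage as wide or narrow relative to $I_0$, and always use $y_1$ in the substitute values. Only (10) needs a new argument. In the second run the vectors $\alpha_i$ are independent of $y$, and $\max_{I_0}|\alpha_i^\top\tau|\ge cT$. By (9), with probability tending to one,

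$$\min_i|\alpha_i^\top\tau(y)|\ge d^{1/2}T\log n/\Gamma.$$

Every narrow pilot satisfies $dT^2\operatorname{tr}\mathbf G>\Gamma^2$. Also $\tau^\top\mathbf G\tau\ge\operatorname{tr}\mathbf G\cdot\min_i(\alpha_i^\top\tau)^2$. So (10) holds for all narrow constrained pilots at once, however they are chosen. □

We can now finish the proof of the theorem. Let $\varphi_n$ be the empirical characteristic function. Then

$$\mathrm{ISE}(\mathbf H)=(2\pi)^{-d}\int\big|\tilde K(\mathbf H^{1/2}t)\varphi_n(t)-\tilde f_y(t)\big|^2dt.$$

Let $I'$ be the cube concentric with $I_\ell$ and of half its side. Put

$$\mathcal C=\{r\tau(y'):1/4\le r\le1/2,\ y'\in I'\}.$$

By (8), its volume $|\mathcal C|$ is of order $M$. It lies at distance at least $T/4$ from $0$ and $\pm\tau$, so $\tilde f_y$ is negligible on it. With $w(x)=\int_{\mathcal C}\cos(t^\top x)\,dt$, we have

$$\int_{\mathcal C}|\varphi_n|^2=|\mathcal C|/n+(1-n^{-1})U(w).$$

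Given $y$, the statistic $U(w)$ has nonnegative mean, and its variance is at most $C(\|w*f_y\|_2^2/n+\|w\|_2^2/n^2)\le CM/n^2$. Also $\mathbb E|\varphi_n(t)-\tilde f_y(t)|^2\le1/n\le a^2/\log n$. Hence, with probability tending to one,

$$\int_{\mathcal C}|\varphi_n|^2\ge cM/n\ge ca^2,\qquad\int_{\|t-\tau\|\le1}|\varphi_n-\tilde f_y|^2\le a^2(\log n)^{-1/2}.\tag{11}$$

Condition on $\mathcal Y$, the origins and $I_\ell$. Then $\mathbf H^0$ is fixed and $y$ is uniform on $I_\ell$. Consider the convex function $F(y')=\tau(y')^\top\mathbf H^0\tau(y')$.

If $F\le1$ on $I'$, then $\tilde K((\mathbf H^0)^{1/2}t)\ge e^{-1/2}$ on $\mathcal C$. The first part of (11) then gives $\mathrm{ISE}(\mathbf H^0)\ge ca^2$.

Otherwise $F(y')>1$ for some $y'\in I'$. The cube of side $\theta_\ell/2$ centered at $y'$ lies in $I_\ell$, and by convexity $F>1$ on at least half of it. So $F(y)>1$ with conditional probability at least $2^{-d}$. In that case $\tilde K((\mathbf H^0)^{1/2}t)\le e^{-1/2}$ on half of the unit ball around $\tau$. On that ball $|\tilde f_y|\ge ca$, so the second part of (11) gives $\mathrm{ISE}(\mathbf H^0)\ge ca^2$.

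By Lemma 3, $\mathrm{ISE}(\hat{\mathbf H})\ge ca^2$ with probability at least $2^{-d}-o(1)$. The maximal risk is at least the average risk over $y$. Together with Lemma 1, this proves both parts. □

### Proof of Theorem 2

The pilots depend on the data, so we need a uniform error bound.

**Lemma 4** *Assume* (K) *and $\|f\|_\infty\le L$, and fix even Schwartz functions $h_1,\dots,h_4$, on which $C$ may depend. Outside an event of probability at most $Cn^{-2}$, the following hold for all matrices $\mathbf G_j,\mathbf H\preceq2\mathbf I$ with $v(\mathbf G_j),v(\mathbf H)\le n^2$.*

(i) *With $w=\sum_j(h_j)_{\mathbf G_j}$ and $v=\max_jv(\mathbf G_j)$,*

$$\Big|U(w)-\int\tilde w\,d\mu\Big|\le C\log^2n\,\big(n^{-1/2}\|w*f\|_2+n^{-1}v^{1/2}\big).$$

(ii) $\mathrm{ISE}(\mathbf H)\le2\,\mathrm{ISB}(\mathbf H)+C\{v(\mathbf H)+\log^4n\}/n$.

*Proof* Fix the matrices and use the Hoeffding decomposition. The linear part is twice a centered average of the values $(w*f)(X_i)$. These are bounded by $C$ and have variance at most $L\|w*f\|_2^2$, so Bernstein's inequality applies.

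For the degenerate part we use the following consequence of the exponential inequality of Giné et al. (2000, Theorem 3.3 and Corollary 3.4). If $g$ is a bounded, symmetric, degenerate kernel and $x\ge1$, then with probability at least $1-Ce^{-x}$,

$$\Big|\sum_{i\ne j}g(X_i,X_j)\Big|\le Cx^2\Big\{n\sup_z\big(\mathbb Eg(z,X_1)^2\big)^{1/2}+\|g\|_\infty\Big\}.$$

Here $\sup_z\mathbb Eg(z,X_1)^2\le Cv$ and $\|g\|_\infty\le Cv\le Cnv^{1/2}$. Taking $x$ to be a large multiple of $\log n$ gives (i) on any prescribed net of polynomial size. All eigenvalues are at least $cn^{-4}$, so $w$ is Lipschitz in the matrices, in the supremum and $L_2$ norms, with a constant polynomial in $n$. This extends (i) to all the matrices.

For (ii), expand $\|\hat f_{\mathbf H}-K_{\mathbf H}*f\|_2^2$. Its diagonal part is at most $4\|K\|_2^2v(\mathbf H)/n$. The rest is the degenerate sum above for $w=(K*K)_{\mathbf H}$, divided by $n^2$. □

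Rounding adds at most $Cv^{1/2}/n$ to each estimate, so it does not affect (i). Both of our selectors always return a matrix with $v\le n$, for which $\mathrm{ISE}\le Cn$. The exceptional events therefore add at most $C/n$ to the risk, and from now on we work outside them.

Put $\sigma(\mathbf G)=\operatorname{tr}\mathbf S(\mathbf G)$. The kernels defining $\hat{\mathbf S}(\mathbf G)$ satisfy $\|w*f\|_2^2\le C\sigma(\mathbf G)$, so

$$\|\hat{\mathbf S}(\mathbf G)-\mathbf S(\mathbf G)\|\le C\log^2n\,\big[\{\sigma(\mathbf G)/n\}^{1/2}+v(\mathbf G)^{1/2}/n\big].\tag{12}$$

Write $B_R=B(R^{-2}\mathbf I)$ and $\sigma_R=\sigma(4R^{-2}\mathbf I)$.

**Lemma 5** (Scale) *If $\hat R\ge2$, then $\sigma_{\hat R}\ge\Lambda\eta(\hat R)/3$. For every $T$ in the grid of step 1,*

$$B_{\hat R}+\eta(\hat R)\le C\{B_T+\Lambda\eta(T)\}.$$

*Proof* Since $R^{d/2}\le n\eta(R)$, (12) shows that the error in estimating $\sigma_R$ is at most $\sigma_R/2+\Lambda\eta(R)/2$. So $\sigma_R\ge\Lambda\eta(R)/3$ if $R$ passes the test in step 1, and $\sigma_R\le3\Lambda\eta(R)$ if it fails.

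If $\hat R>T$, then $B_{\hat R}\le B_T$ and $\Lambda\eta(\hat R)\le3\sigma_{\hat R}\le CB_T$.

If $\hat R\le T$, then $\eta(\hat R)\le\eta(T)$. Summing over grid values, we also have

$$\min(1,\|t\|/\hat R)^{2p}\le\min(1,\|t\|/T)^{2p}+C\sum_{\hat R<R\le T}(2\|t\|/R)^{2p}e^{-2\|t\|^2/R^2}.$$

Every $R$ in this sum fails the test. Integrating gives $B_{\hat R}\le B_T+C\Lambda\sum_{R\le T}\eta(R)$. The last sum is at most $C\eta(T)$, because $\eta$ grows geometrically along the grid. □

Suppose that $\hat R\ge2$, and write $R=\hat R$ and $\eta=\eta(\hat R)\le1$. The definition of $\eta$ and (4) give

$$W_0\ge R,\qquad W_k\ge W_\ell\ge\eta^{-1/(2\beta)},\qquad\frac{W_k}{W_{k-1}}=\frac{V_{k-1}^{1/2}}M,\qquad v(\mathbf G_k)\le V_k.\tag{13}$$

In particular, $n^{-2}\mathbf I\preceq\mathbf G_k\preceq\mathbf I$ and $v(\mathbf G_k)\le n^2$.

**Lemma 6** (Direction) *For $k=1,\dots,\ell$, we have $R\|\mathbf P_u\hat u_k\|\le r_k$.*

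*Proof* The inequality is trivial when $r_k=R$. This includes $k=0$, with an arbitrary unit vector $\hat u_0$. Assume that it holds for $k-1$ and that $r_k=W_k<R$. Write $\mathbf G=\mathbf G_{k-1}$, $r=r_{k-1}$, $\sigma=\sigma(\mathbf G)$ and $z=\mathbf G^{1/2}t$. Note that $W_k\le r\le R$. The induction hypothesis gives

$$\|\mathbf P_{\hat u_{k-1}}t\|\le\|\mathbf P_ut\|+r\|t\|/R,\qquad\|\mathbf G^{1/2}u\|^2\le2R^{-2},\qquad\|\mathbf P_u\mathbf G^{-1/2}\|\le2r.\tag{14}$$

We first show that the window retains the signal. Let $x=\|t\|^2/R^2$. If $r=R$ or $\|\mathbf P_ut\|\le r$, then $x\le\|z\|^2\le3x+2$. In that case

$$\|z\|^{2p}e^{-\|z\|^2/2}\ge c(4x)^pe^{-2x}.$$

If $r<R$, then $r=W_{k-1}$, and the remaining frequencies have mass at most $Lr^{-2\beta}\le L\eta$, by (D) and (13). So Lemma 5 gives

$$\sigma\ge c\sigma_R-C\eta\ge c\Lambda\eta.$$

Next we show that $\mathbf S(\mathbf G)$ is nearly of rank one. Put $\omega=\mathbf G^{1/2}u/\|\mathbf G^{1/2}u\|$. Then

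$$\|\mathbf P_\omega z\|\le\|\mathbf P_ut\|/r,\qquad\big\|zz^\top-\|z\|^2\omega\omega^\top\big\|=\|z\|\,\|\mathbf P_\omega z\|.$$

Since $2\beta\ge1$, we have $\rho\le\theta+\theta^{1-2\beta}\rho^{2\beta}$ for all $\rho\ge0$ and $\theta>0$. Apply this with $\rho=\|\mathbf P_\omega z\|/\|z\|$ and $\theta=\sigma^{-1/(2\beta)}/r$. Using $\beta\le p$ and (D), we obtain

$$\|\mathbf S(\mathbf G)-\sigma\omega\omega^\top\|\le\theta\sigma+C\theta^{1-2\beta}r^{-2\beta}\le C\theta\sigma.$$

Combine this with (12), (13), $n\sigma\ge c\Lambda M$ and $V_{k-1}\ge M$. It follows that

$$\zeta:=\frac{\|\hat{\mathbf S}(\mathbf G)-\sigma\omega\omega^\top\|}{\sigma}\le C\Lambda^{-1/(2\beta)}\frac{W_k}r+\frac{C\log^2n}{\Lambda^{1/2}}\,\frac{V_{k-1}^{1/2}}M=o(1)\,\frac{W_k}r,$$

uniformly in $k$ and $\ell$. In particular, $\zeta=o(1)$.

Let $\hat\omega$ be a leading unit eigenvector of $\hat{\mathbf S}(\mathbf G)$. Its eigenvalue is at least $\sigma(1-\zeta)$. Applying $\mathbf P_\omega$ to the eigenvector equation gives $\|\mathbf P_\omega\hat\omega\|\le\zeta/(1-\zeta)$. So $\|\hat\omega-\omega\|\le2\zeta$ for a suitable choice of sign.

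The vector $\mathbf G^{-1/2}\omega$ is parallel to $u$, and by (14) its length is at least $R/\sqrt2$. Hence

$$\|\mathbf G^{-1/2}\hat\omega\|\ge R/2,\qquad\|\mathbf P_u\mathbf G^{-1/2}\hat\omega\|\le4r\zeta.$$

Thus $R\|\mathbf P_u\hat u_k\|\le8r\zeta\le W_k$ for $n\ge n_0$. □

By Lemma 6, $\|\mathbf G_\ell^{1/2}t\|\le2\|t\|/R+\|\mathbf P_ut\|/r_\ell$. If $r_\ell=W_\ell$, then (D) and (13) give $B(\mathbf G_\ell)\le C(B_R+\eta)$. If $r_\ell=R$, then $B(\mathbf G_\ell)=B_R$. In both cases $v(\mathbf G_\ell)\le M=n\eta$. The same bounds hold when $\hat R=1$ and the output is $\mathbf I$.

Lemmas 4(ii) and 5 now prove the inequality of the theorem for $T$ in the grid. Any other $T\le n^{1/d_\ell}$ can be rounded down at the cost of a constant factor. For larger $T$ we have $\eta(T)>1$, and the bound follows from the case $T=1$.

Finally, (S) gives $B_T\le L(\kappa/T)^{2s}$. If $\varepsilon_\ell<1$, take $T=\kappa\varepsilon_\ell^{-1/(2s)}$. Then $B_T\le L\varepsilon_\ell$, and $\eta(T)\le\varepsilon_\ell$ by the definition of $\varepsilon_\ell$. If $\varepsilon_\ell=1$, take $T=1$. □

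### Proof of Theorem 3

Here $p=2$. Fix $M$, and let $\mathbf H\preceq\mathbf I$ satisfy $v(\mathbf H)\le M$. Suppose that $\mathbf G=\mathbf G_{k-1}$ satisfies $\mathbf G\preceq\mathbf I$ and $v(\mathbf G)\le V_{k-1}$, as $\mathbf G_0$ does. Let $\lambda$ be the largest eigenvalue of $\mathbf G^{-1/2}\mathbf H\mathbf G^{-1/2}$, and put

$$\mathbf G'=\begin{cases}\mathbf H,&\lambda\le2^d\chi_k,\\ \frac12\big(\mathbf G+2^d\chi_k\lambda^{-1}\mathbf H\big),&\lambda>2^d\chi_k.\end{cases}$$

In the second case, the eigenvalues of $\mathbf G'$ relative to $\mathbf G$ lie in $[1/2,2^d\chi_k]$, and the largest is at least $2^{d-1}\chi_k$. So $v(\mathbf G')\le V_{k-1}\chi_k^{-1/2}=V_k$, by (4). In both cases, therefore, $\mathbf G'$ satisfies (5). Taking $\mathbf H=\mathbf I$ shows that the compact set (5) is never empty, so the selector is well defined.

Now fix any $\mathbf H\preceq\mathbf I$, and let $M$ be the smallest power of two such that

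$$M\ge v(\mathbf H)+n\int(t^\top\mathbf Ht)^2d\mu+\lambda_{\min}(\mathbf H)^{-\delta_\ell/2}.$$

Suppose first that $M\le n$. Then $\mathbf G_0\preceq\mathbf H$, so $B(\mathbf G_0)\le M/n$. Convexity and the bound $x^2e^{-x/2}\le3\min(1,x)^2$ give

$$\Phi_{\mathbf G}(\mathbf G')\le\tfrac32B(\mathbf G)+M/n.$$

The kernels used at stage $k$ satisfy $\|w*f\|_2^2\le CB(\mathbf G)$. On the set (5), their coefficients in $\hat\Phi_{\mathbf G}$ are at most $C\chi_k^2$, and $\chi_k^2=M/V_{k-1}^{1/2}\le M^{1/2}$. By Lemma 4(i), uniformly on that set,

$$|\hat\Phi_{\mathbf G}-\Phi_{\mathbf G}|\le C\chi_k^2\log^2n\,\big[\{B(\mathbf G)/n\}^{1/2}+V_{k-1}^{1/2}/n\big]\le B(\mathbf G)+C(M/n)\log^4n.$$

Since $\mathbf G_k$ minimizes $\hat\Phi_{\mathbf G}$,

$$\Phi_{\mathbf G}(\mathbf G_k)\le\tfrac72B(\mathbf G)+C(M/n)\log^4n.$$

Splitting the frequencies according to whether $t^\top\mathbf Gt>1$, we obtain

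$$B(\mathbf G_k)\le B(\mathbf G)+e^{1/2}\Phi_{\mathbf G}(\mathbf G_k)\le7B(\mathbf G_{k-1})+C(M/n)\log^4n.$$

Put $\mathcal M(\cdot)=\mathrm{ISB}(\cdot)+(4\pi)^{-d/2}v(\cdot)/n$. Since $v(\mathbf G_\ell)\le M$, the candidate for this value of $M$ satisfies

$$\mathcal M(\mathbf G_\ell)\le C\,7^\ell(M/n)\log^4n.$$

The candidate for $M=1$ is $\mathbf I$, and $\mathcal M(\mathbf I)\le C$. This covers the case where no $M\le n$ is large enough, and it gives the term $1$ in the minimum.

It remains to examine step 3. For two candidates $\mathbf H_1$ and $\mathbf H_2$, the difference of the criteria estimates $\mathcal M(\mathbf H_1)-\mathcal M(\mathbf H_2)$. Its random part is $U(w)$, where

$$\tilde w(t)=\big(1-e^{-t^\top\mathbf H_1t/2}\big)^2-\big(1-e^{-t^\top\mathbf H_2t/2}\big)^2.$$

So $\|w*f\|_2^2\le\mathrm{ISB}(\mathbf H_1)+\mathrm{ISB}(\mathbf H_2)$. By Lemma 4(i), the error is at most

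$$\tfrac12\{\mathcal M(\mathbf H_1)+\mathcal M(\mathbf H_2)\}+Cn^{-1}\log^4n.$$

Hence $\mathcal M(\check{\mathbf H}_\ell)\le3\mathcal M(\mathbf H_2)+Cn^{-1}\log^4n$ for every candidate $\mathbf H_2$. Lemma 4(ii) completes the proof. □

### Proof of Corollary 2

For the lower bound, take $s=\beta=2$ and $\kappa=n^{1/d_\ell}$, so that $\varepsilon_\ell=1$. By Theorem 1, the maximal risk over $\mathcal D_\kappa$ is at least $(\log n)^{-C}$. For every density in this class, the matrix (2) satisfies $\mathbf H_*\preceq\mathbf I$ and

$$\mathrm{AMISE}(\mathbf H_*)\le C(\kappa/n)^{2/3}=Cn^{-(2/3)^\ell/3}.$$

For constrained pilots, use part (ii) of the theorem with $\kappa=n^{1/d_1}$.

For the upper bound, apply Theorem 3 with $\ell-1$ in place of $\ell$. If $\mathbf H\preceq\mathbf I$, then $\lambda_{\min}(\mathbf H)^{-1/2}\le v(\mathbf H)$. So when $v(\mathbf H)\le n$,

$$n^{-1}\lambda_{\min}(\mathbf H)^{-\delta_{\ell-1}/2}\le Cn^{\delta_{\ell-1}-1}\mathrm{AMISE}(\mathbf H),\qquad0\le\delta_{\ell-1}-1\le(8/9)^{\ell-1}.$$

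When $v(\mathbf H)>n$, we have $\mathrm{AMISE}(\mathbf H)\ge c$, and the term $1$ in the minimum suffices.

Finally, the lower bound is polylogarithmic only if $(3/2)^\ell$ is at least of order $\log n/\log\log n$. The upper bound is polylogarithmic for $\ell=1+\lceil\log\log n/\log(9/8)\rceil$. □
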